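# A Parity Statistic for Distribution-Free Inference on Hellinger Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

An explicit estimator is constructed for the Hellinger measure of dependence between a categorical variable and a variable taking values in any separable metric space. It is a weighted sum of products of consecutive labels, and it uses no density estimate and no sample splitting. It is consistent for every distribution. With two categories, its asymptotic variance is $(4/\pi-B^2)/(4np_0p_1)$, where $B$ is the Bhattacharyya coefficient being estimated. The same formula applies under independence and under dependence. The resulting Wald lower bound for the dependence measure is asymptotically valid uniformly over all conditional distributions, with no condition on smoothness, tails, support or dimension. The two-sided interval is exact under weak conditions, which in dimensions one to three reach the smoothness threshold for $\sqrt n$ estimation. An averaged version handles multinomial variables and attains the variance of an oracle that knows the densities.

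## 1 Introduction

A measure of dependence is most useful when it comes with a margin of error. Let $X$ be categorical with $p_j=\Pr(X=j)$, and let $f_j$ be the density of $Y$ given $X=j$. Yang and Jones (2026) measure dependence through the Hellinger distances between the $f_j$. For binary $X$ their measure is
$$\mathcal V_H=(1-B)^{1/2},\qquad B=\int\sqrt{f_0f_1}.$$
It is zero exactly under independence and one exactly when $Y$ determines $X$. Recoding either variable leaves it unchanged.

The definition needs no distributional assumption, but the available inference does. The estimator of Yang and Jones uses kernel estimates of smooth univariate densities. Its limit law changes form at independence. In their binary simulations with weak dependence and $n=500$, nominal 95% intervals cover between 76% and 85% of the time. Inference as general as the measure itself would have four properties:

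- **(A)** the estimator is consistent for every distribution, including those of vectors and curves;
- **(B)** its standard error is one explicit function of the estimate and the category counts, at every strength of dependence;
- **(C)** the lower confidence limit is valid uniformly over all conditional distributions; and
- **(D)** the two-sided interval is exact under little regularity.

No informative upper limit can satisfy (C). Giving a random label to each cell of a very fine partition produces strict dependence that a sample cannot tell from independence. See Donoho (1988) and Bücher and Dette (2024) for results of this kind.

Earlier methods have some of these properties. Krishnamurthy et al. (2014) estimate $B$ at rate $\sqrt n$ for $s$-Hölder densities on $[0,1]^d$ that are bounded away from zero, provided $s>d/4$. They show that this is impossible for $s<d/4$. Berrett and Samworth (2023) obtain efficient intervals under smoothness and tail conditions. Evaluating a variational bound (Nguyen et al., 2010) on held-out data gives one-sided inference, as in the floodgate method of Zhang and Janson (2020). The slack is then the squared error of a fitted density ratio, which is negligible over a Hölder ball only if $s>d/2$.

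A second line of work compares neighbouring labels. It includes runs tests (Wald and Wolfowitz, 1940; Henze and Penrose, 1999; Biswas et al., 2014) and the coefficients of Chatterjee (2021) and Huang and Sen (2024). Chatterjee's coefficient is asymptotically normal in great generality, but away from independence its variance depends on the unknown distribution (Lin and Han, 2022; Kroll, 2024). Recent related work treats mixed data (Kim et al., 2026) and efficiency (Dette and Han, 2026).

This paper gives a procedure with all four properties; no earlier one appears to be known. Two of its ingredients are borrowed. Expanding functionals of a binary channel in even moments is standard in coding theory (Richardson and Urbanke, 2008), and Wisler et al. (2018) estimate polynomials of the class probability from neighbouring labels. The new ingredients are an exact variance identity, which produces the constant $4/\pi$, and a stability inequality. The inequality shows that any distribution irregular enough to spoil the identity also creates an overwhelming bias in the safe direction.

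Section 2 treats binary $X$ and Section 3 treats multinomial $X$. Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Binary and General Variables

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X\in\{0,1\}$ and $p_0p_1>0$. The variable $Y$ takes values in any measurable space, and densities are taken with respect to any dominating measure. Let $n_j$ be the number of observations in category $j$. Put
$$\mu(y)=\mathrm E(2X-1\mid Y=y),\qquad \phi(u)=\sqrt{1-u^2},\qquad c_k=\frac{1}{(2k-1)4^k}\binom{2k}{k}.$$
The binomial series gives
$$\rho:=2\sqrt{p_0p_1}\,B=\mathrm E\,\phi(\mu(Y))=1-\sum_{k\ge1}c_k\,\mathrm E\,\mu(Y)^{2k}.$$

### 2.1 Estimation

An *ordering* is a permutation of the sample determined by $Y_1,\dots,Y_n$ and, optionally, by randomness independent of the sample. Let $\mathcal G$ be the $\sigma$-field generated by these inputs. Write $S_i=2X_{(i)}-1$ and $\mu_i=\mu(Y_{(i)})$ for the ordered data. For real $Y$, the natural ordering is by size.

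Given a truncation point $K\ge1$, define
$$T=\sum_{k=1}^{K}c_k\sum_{i=0}^{n-2k}S_{i+1}S_{i+2}\cdots S_{i+2k},\qquad \hat\rho=1-\frac Tn,\qquad \hat B=\frac{n-T}{2\sqrt{n_0n_1}}. \tag{1}$$
Set $\hat B=1$ if $n_0n_1=0$. Since $\sum c_k=1$, $\hat B$ is nonnegative. The estimator of the dependence measure is $\hat{\mathcal V}_H=(1-\hat B)_+^{1/2}$.

Each product in (1) records the parity of the number of ones in a block. The inner sums are autocorrelations of the partial products $S_1\cdots S_i$, so the fast Fourier transform computes $T$ from the ordered labels in $O(n\log n)$ operations. The choice $K=\lceil n/\log n\rceil$ is allowed in every result below.

The conditional bias is described by
$$\beta_n=\mathrm E(n\hat\rho\mid\mathcal G)-\sum_{i=1}^n\phi(\mu_i).$$

When $Y$ lies in a separable metric space, call the orderings *local* if
$$n^{-1}\sum_{i<n}\min\{1,\operatorname{dist}(Y_{(i)},Y_{(i+1)})\}\to0\quad\text{almost surely}.$$
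Sorting is local on the line. In general, a depth-first traversal of a minimum spanning tree for the truncated metric is local. Its length is at most twice that of the shortest path through the sample, which is $o(n)$ because finitely many small balls carry almost all the mass.

**Theorem 2.1.** *For every distribution, ordering, $n$ and $K$:*

1. *$\beta_n\ge0$, and hence $\mathrm E\hat\rho\ge\rho$.*
2. *For $x>0$ and either choice of sign,*
$$\Pr\{\pm(\hat\rho-\rho-\beta_n/n)\ge x\}\le\exp\left(-\frac{nx^2}{17+4x\sqrt K}\right).$$
*In particular, the same bound holds for $\Pr(\hat\rho\le\rho-x)$.*

*If the orderings are local and $K\to\infty$, then $\hat{\mathcal V}_H\to\mathcal V_H$ almost surely.*

### 2.2 Large Sample Properties

In this section the distribution, the sample space and the ordering may all change with $n$, unless stated otherwise.

**Assumption 2.1.** The category probabilities are at least a fixed $p_*>0$, $K\to\infty$, and $K/n\to0$.

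#### 2.2.1 Asymptotic Distribution

Put
$$\sigma^2=\frac4\pi-B^2,\qquad Z_n=2\sqrt{\frac{n_0n_1}{n}}\;\frac{\hat B-B}{\sigma}.$$

**Theorem 2.2.** *Under Assumption 2.1, on a possibly enlarged probability space,*
$$Z_n=\xi_n+\{1+o_P(1)\}\frac{\beta_n}{\sigma\sqrt n},\qquad \xi_n\to_d\mathrm N(0,1).$$
*Consequently,*
$$\limsup_{n\to\infty}\ \sup\,\{\Pr(Z_n\le z)-\Phi(z)\}\le0,$$
*where the supremum is over $z\in\mathbb R$, all orderings, and all distributions with $p_0,p_1\ge p_*$. Moreover, $Z_n\to_d\mathrm N(0,1)$ if and only if $\beta_n=o_P(\sqrt n)$.*

Thus the error is always a normal variable plus a nonnegative shift, and the variance involves the conditional distributions only through $B$. This is a property of the particular weights $c_k$. For comparison, when $\mu$ is smooth the runs statistic $n^{-1/2}\sum S_iS_{i+1}$ has asymptotic variance $1+2\mathrm E\mu^2-(\mathrm E\mu^2)^2-2\mathrm E\mu^4$, which is not determined by its target $\mathrm E\mu^2$.

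For a fixed distribution with common support, the same fluctuations occur however large the bias is, and truncation is unnecessary.

**Theorem 2.3.** *Fix a distribution for which the two conditional laws of $Y$ are mutually absolutely continuous. Suppose the orderings are local and $K\to\infty$; the untruncated choice $K=\lfloor n/2\rfloor$ is allowed. Then*
$$Z_n-\frac{\beta_n}{\sigma\sqrt n}\to_d\mathrm N(0,1).$$

#### 2.2.2 Confidence Limits and Independence Test

Define the standard error $\hat s$ by
$$\hat s^2=\frac{n}{4n_0n_1}\left\{\frac4\pi-\min(\hat B,1)^2\right\}.$$

**Corollary 2.1.** *Under Assumption 2.1, for $0<\alpha<1/2$,*
$$\liminf_{n\to\infty}\ \inf\ \Pr\left\{\mathcal V_H\ge(1-\hat B-z_{1-\alpha}\hat s)_+^{1/2}\right\}\ge1-\alpha,$$
*where the infimum is over all orderings and all distributions with $p_0,p_1\ge p_*$. Along any sequence with $\beta_n=o_P(\sqrt n)$, the coverage of $\hat B\pm z_{1-\alpha/2}\hat s$ for $B$ tends to $1-\alpha$.*

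The next result shows when the bias is negligible.

**Proposition 2.1.**

1. *Suppose $|\mu|\le\mu_*<1$, and let $\mathcal E_n=\sum_{i<n}(\mu_{i+1}-\mu_i)^2$. For every ordering,*
$$\mathcal E_n/4\le\beta_n\le C(\mu_*)(1+\mathcal E_n)+n\mu_*^{2K}.$$
2. *Suppose $Y$ is real, the sample is sorted, and $\mu$ is monotone on each of $N$ intervals that partition the line. There is a universal $C$ such that, for every integer $1\le L\le K$,*
$$\mathrm E\beta_n\le C\left\{N\sqrt L+nL^{-1/2}\,\mathrm E\mu(Y)^{2L}\right\}.$$

Take $K=\lceil n/\log n\rceil$. Under independence $\mathcal E_n=0$, so rejecting when the lower limit is positive gives a test of asymptotic level $\alpha$. With local orderings, Theorem 2.1 makes this test consistent against every alternative.

### 2.3 Illustrative Examples

Take $K=\lceil n/\log n\rceil$ unless stated otherwise. In each case $Z_n\to_d\mathrm N(0,1)$.

1. **Rough densities.** Let $Y\in[0,1]^d$ have any marginal law. Suppose $|\mu|\le\mu_*<1$ and $\mu$ is $s$-Hölder with $d/4<s\le1$. Order the sample along a Hilbert curve. The curve is $1/d$-Hölder, so $\sum\|Y_{(i+1)}-Y_{(i)}\|^d=O(1)$. Hence $\mathcal E_n=O(1+n^{1-2s/d})=o(\sqrt n)$. The lower bound of Krishnamurthy et al. (2014) shows that $d/4$ cannot be reduced.

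2. **Unbounded density ratios.** Let $Y$ be real and $f_1/f_0$ be piecewise monotone, with $\mathrm E|\log(f_1/f_0)(Y)|<\infty$. Markov's inequality gives $\mathrm E\mu^{2K}=O(1/\log n)$, so $\mathrm E\beta_n=O(\sqrt{n/\log n})$. This covers every pair of normal distributions and binary scenarios 3–6 of Yang and Jones (2026).

3. **No tuning parameter.** Let $K=\lfloor n/2\rfloor$, and let $f_1/f_0$ be piecewise monotone and almost surely positive and finite. Taking $L=\lfloor\epsilon n\rfloor$ and then $\epsilon\to0$ gives $\mathrm E\beta_n=o(\sqrt n)$. Theorem 2.3 then applies, with no moment or continuity condition.

4. **High dimensions.** Suppose $|\mu|\le\mu_*<1$, and sort by a score $\hat\mu\in[-1,1]$ fitted on independent data. Then $\mathcal E_n\le8+8\sum_i(\hat\mu-\mu)^2(Y_i)$, so an $L^2$ error of $o_P(n^{-1/4})$ suffices. If the fit is poor, the lower limit is still valid.

## 3 Multinomial and General Variables

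Let $X\in\{1,\dots,J\}$, with $J\ge2$ fixed. Put $B_{jl}=\int\sqrt{f_jf_l}$ and $B_+=\sum_{j<l}B_{jl}$. The measure of Yang and Jones is
$$\mathcal V_H=\left\{1-\frac{2B_+}{J(J-1)}\right\}^{1/2}.$$

Order the sample once. For each pair $j<l$, keep the observations with label $j$ or $l$ and code these labels as $\pm1$. Give each observation one of $q$ colours, independently and uniformly. Compute $T$ within each colour class, using the inherited order, and add the results. Let $\bar T_{jl}$ be the average of this total over $q$ independent colourings. Define
$$\tilde B_{jl}=\frac{n_j+n_l-\bar T_{jl}}{2\sqrt{n_jn_l}},\qquad \tilde B_+=\sum_{j<l}\tilde B_{jl}.$$
Let $\bar\beta_{jl}\ge0$ be obtained from the biases $\beta$ of the colour classes by the same summing and averaging. Put $b_n=\sum_{j<l}\bar\beta_{jl}/(2\sqrt{n_jn_l})$.

### 3.1 Asymptotic Properties

If the densities were known, the estimator of Yang and Jones could be applied to the whole sample. It would equal
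$$B_+^{\mathrm{or}}=\sum_{j=1}^J\frac1{2n_j}\sum_{i:X_i=j}\ \sum_{l\ne j}\sqrt{\frac{f_l(Y_i)}{f_j(Y_i)}}.$$
With $B_{ll}=1$, put
$$\omega^2=\sum_{j=1}^J\frac1{4p_j}\left\{\sum_{k,l\ne j}B_{kl}-\Big(\sum_{l\ne j}B_{jl}\Big)^2\right\}.$$
Let $\hat\omega^2$ be the positive part of its plug-in estimate.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $q\to\infty$ and $qK/n\to0$. Along every sequence of distributions and orderings,*
$$\tilde B_+=B_+^{\mathrm{or}}+\{1+o_P(1)\}b_n+o_P(n^{-1/2}). \tag{2}$$
*On a possibly enlarged probability space,*
$$\sqrt n(\tilde B_+-B_+)=\xi_n+\{1+o_P(1)\}\sqrt n\,b_n, \tag{3}$$
*where the Lévy distance between the law of $\xi_n$ and $\mathrm N(0,\omega^2)$ tends to zero. For $0<\alpha<1/2$ and any fixed $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf\ \Pr\left\{B_+\le\tilde B_++z_{1-\alpha}\frac{\max(\hat\omega,\epsilon)}{\sqrt n}\right\}\ge1-\alpha,$$
*where the infimum is over all orderings and all distributions with $\min_jp_j\ge p_*$.*

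An upper limit for $B_+$ is a lower limit for $\mathcal V_H$. The floor $\epsilon$ is used because $\omega$ vanishes at independence.

The variance $\omega^2$ is half of that in Theorem 3.1 of Yang and Jones (2026). For $J=2$ it equals $(1-B^2)/(4p_1p_2)$, the efficiency bound of Berrett and Samworth (2023). Averaging therefore replaces $4/\pi$ by $1$ and keeps one-sided validity.

Suppose every pair of categories is as in Example 1 or 2. Take $K=\lceil n/\log n\rceil$ and $q=o(\sqrt{\log n})$. Applying Proposition 2.1 to each colour class gives $\sqrt n\,b_n\to_P0$, so two-sided Wald intervals are exact when $\omega>0$.

## 4 Final Remarks

Hellinger dependence admits a closed-form lower confidence limit that requires no assumption on the conditional distributions. Irregular densities or a poor ordering can make the limit conservative, but cannot invalidate it asymptotically.

Several limitations remain. The test based on (1) has trivial local power when $\mathcal V_H=o(n^{-1/4})$, so it is not a replacement for tests aimed at smooth alternatives. Example 1 uses at most one derivative and gives two-sided intervals only for $d\le3$. No rate is proved for the normal approximation, and its accuracy at moderate sample sizes has not been studied here.

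## Appendix

Two martingale results are used.

- If a martingale starts at zero, has increments bounded by $b$, and has predictable variation at most $v$, then its final value is at least $x$ with probability at most $\exp\{-x^2/(2v+2bx/3)\}$ (Freedman, 1975).
- Suppose the increments of a martingale array are bounded by constants tending to zero, and its predictable variation tends in probability to a constant $\tau^2$. Then its final value converges in law to $\mathrm N(0,\tau^2)$ (Hall and Heyde, 1980, Corollary 3.1).

Sections A.1–A.3 are conditional on $\mathcal G$. Thus $S_1,\dots,S_n$ are independent signs with arbitrary means $\mu_i\in[-1,1]$. Write
$$a_i=|\mu_i|,\qquad t_i=1-a_i,\qquad \phi_i=\phi(\mu_i),\qquad \beta=\beta_n,$$
and note that $\phi_i^2\le2t_i$.

A *block* is a set $I$ of consecutive indices in $\{1,\dots,n\}$ whose length is even and between $2$ and $2K$. Put $c_I=c_{|I|/2}$, $S_I=\prod_{i\in I}S_i$ and $\mu_I=\prod_{i\in I}\mu_i$, so that $T=\sum_Ic_IS_I$. The weights satisfy
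$$c_k\asymp k^{-3/2},\qquad \bar c_k:=\sum_{j>k}c_j=4^{-k}\binom{2k}{k}\le(2k+1)^{-1/2}.$$

### A.1 Bias and Martingale Bounds

By definition, $\beta=\sum_{k\ge1}c_kd_k$, where
$$d_k=\sum_i\mu_i^{2k}-\sum_{|I|=2k}\mu_I.$$
The second sum is empty for $k>K$. The arithmetic–geometric mean inequality gives
$$\delta(I):=\frac1{|I|}\sum_{i\in I}a_i^{|I|}-|\mu_I|\ge0.$$
Each index lies in at most $2k$ blocks of length $2k$. Hence $0\le d_k\le2\sum_i\mu_i^{2k}$, and
$$\beta\ge\sum_Ic_I\delta(I)+2\sum_{I:\mu_I<0}c_I|\mu_I|+\sum_i\sum_{k>K}c_ka_i^{2k}. \tag{4}$$
Keeping only $k=1$ for the lower bound, and splitting the series at any $L\le K$ for the upper bound, gives
$$\frac14\sum_{i<n}(\mu_{i+1}-\mu_i)^2\le\beta\le\sum_{k\le L}c_kd_k+2\bar c_L\sum_ia_i^{2L}. \tag{5}$$

Telescoping each product gives the martingale representation
$$T-\mathrm ET=\sum_i(S_i-\mu_i)G_i,\qquad G_i=\sum_{I\ni i}c_I\prod_{j\in I,\,j<i}S_j\prod_{j\in I,\,j>i}\mu_j. \tag{6}$$
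Let $v_{i,r}=a_{i+1}\cdots a_{i+r}$ for $0\le r\le\min(n-i,2K-1)$, and let $v_{i,r}=0$ for larger $r$. Put $w_i=t_i\sum_rv_{i,r}$.

**Lemma A.1.** *The bounds $|G_i|\le2\sqrt{2K}$, $\phi_i^2G_i^2\le8w_i$ and $\sum_iw_i\le n$ hold. The sum of $w_i$ over any $m$ consecutive indices is at most $m+2K$. If $T'$ is the statistic truncated at $K'\le K$, then for every integer $h\ge1$,*
$$\operatorname{Var}(T-T')\le nh^2/K'+16\sum_ia_i^h. \tag{7}$$

*Proof.* The blocks that contain $i$ and end at $i+r$ have total weight at most $\bar c_{\lfloor r/2\rfloor}\le\min(1,r^{-1/2})$. Any $m$ of these numbers sum to at most $2\sqrt m$. Write $v_{i,r}=\int_0^11(v_{i,r}>u)\,du$ and apply Jensen's inequality. The terms of $G_i$ from blocks ending at or after $i+h$ then have absolute sum at most
$$\sum_{r\ge h}\bar c_{\lfloor r/2\rfloor}v_{i,r}\le2\Big(\sum_{r\ge h}v_{i,r}\Big)^{1/2}. \tag{8}$$
Taking $h=0$ proves the two bounds on $G_i$.

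For each $y$, telescoping gives $\sum_{i\le y}t_ia_{i+1}\cdots a_y\le1$. Summing over the possible right endpoints $y$ proves both bounds on sums of $w_i$.

The same telescoping, followed by the arithmetic–geometric mean inequality, gives
$$\sum_it_i\sum_{r\ge h}v_{i,r}\le\sum_{y>h}a_{y-h+1}\cdots a_y\le\sum_ia_i^h.$$
The coefficient of $S_i-\mu_i$ in the representation (6) of $T-T'$ is at most $h\bar c_{K'}+2(\sum_{r\ge h}v_{i,r})^{1/2}$ in absolute value. Squaring, multiplying by $\phi_i^2$ and summing proves (7). ∎

### A.2 The Variance Identity

For $|u|<1$, let $G^u$ be the variable $G_0$ of (6) for independent signs on $\mathbb Z$ with common mean $u$, and with $K=\infty$. Its series converges absolutely by (8).

**Lemma A.2.** *For $|u|<1$,*
$$\phi(u)\,\mathrm EG^u=u,\qquad \phi(u)^2\,\mathrm E(G^u)^2=\frac4\pi-\phi(u)^2.$$

*Proof.* First, $\mathrm EG^u=\sum_k2kc_ku^{2k-1}=u/\phi(u)$.

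Fix a block $I$ of length $2k$, and let $\Gamma_{kl}=\sum_{|I'|=2l}\operatorname{Cov}(S_I,S_{I'})$. Orthogonality of martingale increments and translation invariance give
$$\phi(u)^2\mathrm E(G^u)^2=\sum_{k,l\ge1}c_kc_l\Gamma_{kl}.$$
Each covariance equals $u^{|I\triangle I'|}-u^{2k+2l}$. Put $x=u^2$ and take $k\le l$. Counting nested and partly overlapping positions gives
$$\begin{aligned}
\Gamma_{kl}&=\{2(l-k)+1\}x^{l-k}+2\sum_{r=1}^{2k-1}x^{l-k+r}-(2k+2l-1)x^{k+l}\\
&=(1-x)\sum_{j=l-k}^{k+l-1}(2j+1)x^j.
\end{aligned}$$
Therefore
$$\phi(u)^2\mathrm E(G^u)^2=(1-x)\sum_{j\ge0}(2j+1)x^jA_j,\qquad A_j=\sum_{|k-l|\le j<k+l}c_kc_l. \tag{9}$$

Set $c_0=-1$, so that $\sum_{k\ge0}c_kz^k=-\sqrt{1-z}$. No pair with $k=0$ or $l=0$ meets the constraint in $A_j$. Hence, summing over $k,l\ge0$,
$$A_j=\sum_{|k-l|\le j}c_kc_l-\sum_{k+l\le j}c_kc_l.$$
The second sum is a partial sum of the coefficients of $1-z$, so it equals $1(j=0)$. By Parseval's identity and $|1-e^{\mathrm i\theta}|=2\sin(\theta/2)$, the first sum equals
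$$\frac1{2\pi}\int_0^{2\pi}|1-e^{\mathrm i\theta}|\,\frac{\sin\{(j+\frac12)\theta\}}{\sin(\theta/2)}\,d\theta=\frac1\pi\int_0^{2\pi}\sin\{(j+\tfrac12)\theta\}\,d\theta=\frac4{\pi(2j+1)}.$$
Substituting in (9) gives $4/\pi-(1-x)$. ∎

### A.3 Stability of the Identity

Measure the failure of Lemma A.2 at index $i$ by
$$e_i=\left|\phi_i^2\,\mathrm EG_i^2-(4/\pi-\phi_i^2)\right|+(\phi_i\,\mathrm EG_i-\mu_i)^2.$$

**Lemma A.3.** *For each $\epsilon>0$ there is $C_\epsilon$ such that, for $K\ge C_\epsilon$, all $n$ and all $\mu_1,\dots,\mu_n$,*
$$\sum_ie_i\le\epsilon n+C_\epsilon(K+\sqrt K\,\beta).$$

The proof uses a quantitative form of Jensen's inequality.

**Lemma A.4.** *Let $M,\gamma>0$, and let $u_1,\dots,u_m\in[0,\infty]$ have mean $\bar u$. Call $i$ flagged if $u_i\le M$ and $m^{-1}\sum_j|u_j-u_i|>\gamma$. The proportion of flagged indices is at most $C(M,\gamma)\,\delta$, where $\delta=m^{-1}\sum_je^{-u_j}-e^{-\bar u}$.*

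*Proof.* The case $\bar u=\infty$ is immediate. Otherwise put $x_j=\bar u-u_j$. Then $\delta$ is the mean of
$$D_j=e^{-\bar u}(e^{x_j}-1-x_j)=e^{-u_j}\{1-(1+x_j)e^{-x_j}\}\ge0.$$
If every flagged $i$ has $|x_i|\ge\gamma/2$, the second form bounds each such $D_i$ below by a positive constant, which proves the claim.

If some flagged $i$ has $|x_i|<\gamma/2$, then $\bar u\le M+\gamma$ and the mean of $|x_j|$ exceeds $\gamma/2$. The mean of $(x_j)_+$ then exceeds $\gamma/4$. The first form gives $\delta\ge e^{-M-\gamma}\gamma^2/32$, which again proves the claim. ∎

*Proof of Lemma A.3.* Fix an integer $R\ge2$, put $\gamma=R^{-2}$, and assume $K\ge6R$. When $t_i>0$, let
$$h_i=\lceil R/t_i\rceil,\qquad H_i=\{j:|j-i|<h_i\}.$$
Then $R\le t_ih_i\le R+1$. Call $i$ *regular* if $2K<i\le n-2K$, $t_i>0$, $3h_i\le K$, and one of the following holds:

- **(R1)** $a_i<1/2$ and $\sum_{j\in H_i}|\mu_j-\mu_i|\le\gamma$.
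- **(R2)** $a_i\ge1/2$, $\ \sum_{j\in H_i}|a_j-a_i|\le\gamma$, and $\ \sqrt{t_i}\sum_{I:\,i\in I\subset H_i,\ \mu_I<0}c_I\le\gamma$.

Below, $C$ is universal, and $c_R,C_R$ are positive constants depending only on $R$.

*Step 1: the number $\nu$ of irregular indices is at most $C_R(K+\sqrt K\beta)$.* At most $4K$ indices are too close to an end. The other irregular indices fall into four classes, each taken to exclude the earlier ones. The inequality $a\ge e^{-2(1-a)}$ for $1/4\le a\le1$ is used repeatedly.

(a) Suppose $t_i=0$ or $3h_i>K$. Then $a_i\ge1/2$ and $t_i\le3(R+1)/K$. Hence $\sum_{K<k\le2K}c_ka_i^{2k}\ge c_RK^{-1/2}$. By (4), there are at most $C_R\sqrt K\beta$ such indices.

(b) Suppose $a_i<1/2$ and (R1) fails. Here $h_i\le2R$, so some difference $|\mu_{j+1}-\mu_j|$ within distance $2R$ of $i$ exceeds $\gamma/(8R^2)$. By (5), there are at most $C_R\beta$ such indices.

(c) Suppose $a_i\ge1/2$ and $\sum_{j\in H_i}|a_j-a_i|>\gamma$. For each $k$ with $2h_i\le k\le3h_i$, at least $k$ blocks $I$ of length $2k$ contain $H_i$. In such a block put $u_j=-2k\log a_j$. Then $u_i\le12(R+1)$ and
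$$\frac1{2k}\sum_{j\in I}|u_j-u_i|\ge\sum_{j\in H_i}|a_j-a_i|>\gamma.$$
Thus $i$ is flagged in $I$, with $M=12(R+1)$. Lemma A.4 and (4) give
$$\sum_I\frac{c_I}{|I|}\,\#\{\text{flagged indices in }I\}\le C_R\sum_Ic_I\delta(I)\le C_R\beta.$$
Each index in this class contributes at least $\frac12\sum_{2h_i\le k\le3h_i}c_k\ge K^{-1/2}/C$ to the left side. So there are at most $C_R\sqrt K\beta$ of them.

(d) Suppose only the last condition of (R2) fails. Then $a_j\ge1/4$ on $H_i$. Every block $I\subset H_i$ therefore has $|\mu_I|\ge e^{-4R-5}$, and also $t_i\le2(R+1)/|I|$. Sum the violated inequality over the indices in this class. By (4), their number is at most
$$C_R\sum_{I:\mu_I<0}c_I|\mu_I|\sqrt{|I|}\le C_R\sqrt K\beta.$$

*Step 2: regular indices use almost all of the bound $\sum w_i\le n$.* For regular $i$, put
$$w_i'=t_i\sum_{r<h_i}v_{i,r},\qquad w_i''=w_i-w_i'.$$
For $r<h_i$, regularity gives $|v_{i,r}-a_i^r|\le\gamma$. Hence $|w_i'-1|\le e^{-R}+(R+1)\gamma\le C/R$. Subtracting from $\sum_iw_i\le n$ gives
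$$\sum_{i\text{ irregular}}w_i+\sum_{i\text{ regular}}w_i''\le\nu+Cn/R. \tag{10}$$

*Step 3: comparison with constant means.* Fix a regular $i$, and centre $G^{\mu_i}$ at $i$. A superscript $\circ$ denotes the part of a sum that comes from blocks inside $H_i$.

Any other block containing $i$ either ends at or after $i+h_i$, or ends earlier and has length greater than $h_i$. By (8),
$$\phi_i|G_i-G_i^\circ|\le\sqrt{2t_i}\left\{2\Big(\sum_{r\ge h_i}v_{i,r}\Big)^{1/2}+h_i^{-1/2}\sum_{r<h_i}v_{i,r}\right\}\le C\left(\sqrt{w_i''}+R^{-1/2}\right).$$
The same calculation gives $\phi_i|G^{\mu_i}-G^{\mu_i,\circ}|\le CR^{-1/2}$. In addition,
$$\phi_i\sum_{I:\,i\in I\subset H_i}c_I\le2\sqrt{2t_ih_i}\le C\sqrt R.$$

Under (R1), couple the signs on $H_i$ with independent signs of mean $\mu_i$, so that they all agree with probability at least $1-\gamma$. The corresponding products of means differ by at most $\gamma$. Thus
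$$\phi_i^2\,\mathrm E(G_i^\circ-G^{\mu_i,\circ})^2\le CR\gamma=C/R.$$

Under (R2), first multiply $S_j$ and $\mu_j$ by $\operatorname{sgn}(\mu_i\mu_j)$ for each $j\in H_i$. Since $|I|$ is even, this multiplies the term of block $I$ by $\operatorname{sgn}\mu_I$. By (R2), $\phi_iG_i^\circ$ changes by at most $C\gamma$. The new means differ from $\mu_i$ by at most $\gamma$ in total, so the same coupling applies.

In both cases,
$$\Delta_i^2:=\phi_i^2\,\mathrm E(G_i-G^{\mu_i})^2\le C(w_i''+1/R).$$
Lemma A.2 now gives $e_i\le C(\Delta_i+\Delta_i^2)\le C(R^{-1/2}+R^{1/2}\Delta_i^2)$ for regular $i$. Lemma A.1 gives $e_i\le C(1+w_i)$ for every $i$. Summing and using (10),
$$\sum_ie_i\le CnR^{-1/2}+C\sqrt R\,\nu.$$
Choose $R$ large and apply Step 1. ∎

### A.4 Proofs for Section 2

*Proof of Theorem 2.1.* Part 1 follows from (4). By (6),
$$n(\hat\rho-\rho)-\beta_n=\sum_i\{\phi(\mu(Y_i))-\rho\}-\sum_i(S_i-\mu_i)G_i.$$
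Reveal the $Y_i$ one at a time, then the auxiliary randomness, and then the ordered signs. The right side is the final value of a martingale. By Lemma A.1, its increments are bounded by $4\sqrt{2K}$ and its predictable variation is at most $n/4+8n$. Freedman's inequality gives part 2.

Replacing $K$ by $\min(K,n)$ does not change $T$. Part 2 and the Borel–Cantelli lemma therefore give $\hat\rho-\rho-\beta_n/n\to0$ almost surely.

Put $\Lambda_n=n^{-1}\sum_{i<n}|\mu_{i+1}-\mu_i|$. For any bounded Lipschitz $g$, locality and the strong law give $\limsup\Lambda_n\le2\mathrm E|\mu-g|(Y)$ almost surely. Such functions are dense in $L^1$, so $\Lambda_n\to0$ almost surely. Comparing each $\mu_I$ with the power of its first factor gives
$$d_k\le2k+4k^2n\Lambda_n\qquad(k\le K). \tag{11}$$
By (5), $\limsup\beta_n/n\le2\bar c_L$ for every $L$. Hence $\hat\rho\to\rho$ and $\hat B\to B$ almost surely. ∎

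*Proof of Theorem 2.2.* Put $m=p_1-p_0$ and $\lambda=Bm/\phi(m)$, which is bounded. Let $\bar S$ be the mean of the signs. When $n_0n_1>0$,
$$\sigma Z_n=\sqrt n\{\hat\rho-B\phi(\bar S)\},\qquad B\phi(\bar S)=\rho-\lambda(\bar S-m)+O_P(1/n).$$
By (6),
$$\sigma Z_n=U_n+M_n+\beta_n/\sqrt n+o_P(1), \tag{12}$$
where
$$U_n=\frac1{\sqrt n}\sum_i\{\phi_i-\rho+\lambda(\mu_i-m)\},\qquad M_n=\frac1{\sqrt n}\sum_i(S_i-\mu_i)(\lambda-G_i).$$
Write $\mu$ and $\phi$ for $\mu(Y)$ and $\phi(\mu(Y))$. The variable $U_n$ is $\mathcal G$-measurable and does not depend on the ordering. It is a normalized sum of bounded independent terms with variance $\operatorname{Var}(\phi+\lambda\mu)$.

Given $\mathcal G$, $M_n$ is the final value of a martingale with increments $O(\sqrt{K/n})$ and predictable variation
$$Q_n=n^{-1}\sum_i\phi_i^2(\lambda-G_i)^2.$$
The $i$th summand is at most $C(1+w_i)$, and summands at least $2K$ apart are conditionally independent. Lemma A.1 therefore gives $Q_n\le C$ and $\operatorname{Var}(Q_n\mid\mathcal G)\le CK/n$. In particular, $M_n=O_P(1)$.

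Let $E_n=\{\beta_n\le\sqrt n\,(n/K)^{1/4}\}$, which belongs to $\mathcal G$. On $E_n$, $\sqrt K\beta_n/n\le(K/n)^{1/4}\to0$. Lemma A.3 and the law of large numbers give, on $E_n$,
$$\mathrm E(Q_n\mid\mathcal G)=\tau^2+o_P(1),\qquad \tau^2=\mathrm E\left\{\lambda^2\phi^2-2\lambda\phi\mu+\frac4\pi-\phi^2\right\}.$$
Since $\phi^2+\mu^2=1$ and $\rho+\lambda m=B/\phi(m)$,
$$\tau^2+\operatorname{Var}(\phi+\lambda\mu)=\frac4\pi+\lambda^2-(\rho+\lambda m)^2=\frac4\pi-B^2.$$

Let $M_n^*$ equal $M_n$ on $E_n$, and equal an independent $\mathrm N(0,\tau^2)$ variable on $E_n^c$. Apply the martingale central limit theorem along subsequences on which the variances converge. It shows that the conditional law of $M_n^*$ given $\mathcal G$ is within $o_P(1)$ of $\mathrm N(0,\tau^2)$ in Lévy distance. Hence
$$(U_n+M_n^*)/\sigma\to_d\mathrm N(0,1).$$
The difference $M_n-M_n^*$ is $O_P(1)$, and it vanishes unless $\beta_n/\sqrt n>(n/K)^{1/4}$. It is therefore $o_P(1)\,\beta_n/\sqrt n$. Substituting in (12) proves the representation.

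It follows that $Z_n\ge\xi_n$ with probability tending to one. The sequence of distributions and orderings was arbitrary, so the uniform inequality follows.

If $\beta_n=o_P(\sqrt n)$, then $Z_n$ is asymptotically standard normal. Conversely, suppose $Z_n\to_d\mathrm N(0,1)$. Then $\mathrm E\{\Phi(Z_n)-\Phi(\xi_n)\}\to0$, and this bounded difference is nonnegative with probability tending to one. It therefore tends to zero in probability. Tightness of $\xi_n$ gives $Z_n-\xi_n=o_P(1)$, so $\beta_n=o_P(\sqrt n)$. ∎

*Proof of Theorem 2.3.* Here $|\mu(Y)|<1$ almost surely. Choose $K'\le K$ tending to infinity so slowly that $K'^{3/2}/n\to0$ and $K'^{5/2}\mathrm E\Lambda_n\to0$. Use primes for quantities truncated at $K'$.

By (5) and (11), $\sqrt{K'}\beta_n'/n\to_P0$. Lemma A.3 then gives $n^{-1}\sum_ie_i'\to_P0$, and the preceding argument gives $(U_n+M_n')/\sigma\to_d\mathrm N(0,1)$. By (7) with $h=\lceil K'^{1/4}\rceil$,
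$$\mathrm E(M_n-M_n')^2\le h^2/K'+16\,\mathrm E|\mu(Y)|^h\to0.$$
The result follows from (12), which holds for every $K$. ∎

*Proof of Corollary 2.1.* If the lower limit exceeds $\mathcal V_H$, then $\hat B+z_{1-\alpha}\hat s<B$. In that case $0\le\hat B<B$, so $4/\pi-\hat B^2>\sigma^2$ and $Z_n<-z_{1-\alpha}$. Theorem 2.2 gives the first claim. If $\beta_n=o_P(\sqrt n)$, then $\hat B-B\to_P0$, and the second claim follows from Slutsky's lemma. ∎

*Proof of Proposition 2.1.* The lower bound in part 1 is contained in (5). For the upper bound, consider
$$F(u)=\frac1{2k}\sum_{j=1}^{2k}u_j^{2k}-\prod_{j=1}^{2k}u_j.$$
Both $F$ and its gradient vanish when all coordinates agree. On $[-\mu_*,\mu_*]^{2k}$, the absolute values of its second partial derivatives sum to at most $8k^2\mu_*^{2k-2}$. By Taylor's theorem and the Cauchy–Schwarz inequality, its value on a block $I$ is at most
$$8k^3\mu_*^{2k-2}\sum_{j,\,j+1\in I}(\mu_{j+1}-\mu_j)^2.$$
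Sum over blocks, and allow for the indices within $2k$ of an end. For $k\le K$ this gives
$$d_k\le16k^4\mu_*^{2k-2}\mathcal E_n+4k\mu_*^{2k}.$$
Now apply (5) with $L=K$.

For part 2, divide the sorted sample into at most $2N$ stretches on which $\mu$ has constant sign and $|\mu|$ is monotone. A block of length $2k$ inside a stretch has $\mu_I\ge\min_{i\in I}\mu_i^{2k}$. These minima account for all but at most $2k$ indices of the stretch. At most $2k$ blocks of this length cross each boundary, and each has $\mu_I\ge-1$. Hence $d_k\le8Nk$ for $k\le K$, and (5) completes the proof. ∎

### A.5 Proof of Theorem 3.1

Fix a pair $j<l$, and condition on which observations have labels in $\{j,l\}$. These form a binary sample whose size is of order $n$ with probability tending to one. Drop the pair subscripts.

*Oracle expansion.* Condition also on the $Y$ values and the ordering. Put $\chi_i=(S_i-\mu_i)/\phi_i$ when $\phi_i>0$, and $\chi_i=0$ otherwise. The products $\chi_A=\prod_{i\in A}\chi_i$, for $A\subset\{i:\phi_i>0\}$, form an orthonormal basis for functions of the signs.

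For one colouring, write the total of the $q$ statistics as $\sum_A\theta_A\chi_A$. Lemma A.1 gives $\sum_{A\ne\emptyset}\theta_A^2\le8n$. The coefficient $\theta_A$ vanishes unless all of $A$ has one colour. For $|A|\ge2$ this has probability at most $1/q$, so $(\mathrm E\theta_A)^2\le\mathrm E\theta_A^2/q$ by the Cauchy–Schwarz inequality. The average over $q$ independent colourings therefore satisfies
$$\mathrm E\bar\theta_A^2\le2\,\mathrm E\theta_A^2/q.$$
Thus the terms of $\bar T$ with $|A|\ge2$ have total second moment at most $16n/q=o(n)$.

For singletons, $\theta_{\{i\}}=\phi_i\mathrm EG_i$, computed within the colour class of $i$. Apply Lemma A.3 to each class and average over the colourings. For every $\epsilon>0$ and all large $n$,
$$\sum_i(\bar\theta_{\{i\}}-\mu_i)^2\le\epsilon n+C_\epsilon(qK+\sqrt K\bar\beta)\le\{\epsilon+o(1)\}(\sqrt n+\bar\beta)^2.$$
Consequently,
$$n_j+n_l-\bar T=\sum_i(\phi_i-\mu_i\chi_i)+\bar\beta+o_P(1)(\sqrt n+\bar\beta).$$

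Almost surely,
$$\phi_i-\mu_i\chi_i=\left(\frac{1-\mu_iS_i}{1+\mu_iS_i}\right)^{1/2}.$$
At an observation with label $j$, this equals $\{p_lf_l/(p_jf_j)\}^{1/2}$.

Let $\bar r_{jl}$ be the sample mean of $r_{jl}=\sqrt{f_l/f_j}$ in category $j$. Under $f_j$, $r_{jl}$ has mean $B_{jl}$ and second moment at most one. Hence $\bar r_{jl}=B_{jl}+O_P(n^{-1/2})$. With $\kappa=\{n_jp_l/(n_lp_j)\}^{1/2}=1+O_P(n^{-1/2})$,
$$\frac{\sum_i(\phi_i-\mu_i\chi_i)}{2\sqrt{n_jn_l}}=\frac{\kappa\bar r_{jl}+\kappa^{-1}\bar r_{lj}}2=\frac{\bar r_{jl}+\bar r_{lj}}2+O_P(1/n).$$
Therefore
$$\tilde B_{jl}=\frac{\bar r_{jl}+\bar r_{lj}}2+\{1+o_P(1)\}\frac{\bar\beta_{jl}}{2\sqrt{n_jn_l}}+o_P(n^{-1/2}). \tag{13}$$
Summing over pairs proves (2).

*Normality.* Let $\zeta_n$ be the largest value of $\mathrm E\mu^{2K}$ among the binary problems. Split the sequence into two cases.

Suppose $\zeta_n\le(K/n)^{1/8}$. For fixed $\epsilon>0$, on the set $\{f_l>\epsilon^2nf_j\}$ one has $1-|\mu|=O(1/n)$, and hence $\mu^{2K}\to1$ uniformly. It follows that
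$$\int_{\{f_l>\epsilon^2nf_j\}}f_l\to0.$$
This gives Lindeberg's condition for $r_{jl}$ under $f_j$. It also gives $\int_{\{f_j=0\}}f_l\to0$, so
$$\operatorname{Var}_{f_j}\Big(\sum_{l\ne j}r_{jl}\Big)=\sum_{k,l\ne j}B_{kl}-\Big(\sum_{l\ne j}B_{jl}\Big)^2+o(1).$$
Given the labels, the categories are independent. Hence $\sqrt n(B_+^{\mathrm{or}}-B_+)$ is asymptotically $\mathrm N(0,\omega^2)$, and (3) follows from (2).

Suppose instead that $\zeta_n>(K/n)^{1/8}$. Then $\mathrm E\mu^{4K}>(K/n)^{1/4}$ for some pair. By the last term of (4) and Chebyshev's inequality, with probability tending to one,
$$\bar\beta\ge cK^{-1/2}\sum_i\mu_i^{4K}\ge c'\sqrt n\,(n/K)^{1/4}$$
for positive constants $c,c'$. Thus $\sqrt n\,b_n\to_P\infty$, while $\sqrt n(B_+^{\mathrm{or}}-B_+)=O_P(1)$. In this case (3) holds with any $\xi_n\sim\mathrm N(0,\omega^2)$.

*Coverage.* Work on the event that the confidence limit fails, discarding events of vanishing probability. There, (3) gives $\sqrt n\,b_n\le2|\xi_n|$. By (13), every $\tilde B_{jl}$ is then within $o_P(1)$ of $B_{jl}$, so $\hat\omega=\omega+o_P(1)$. Failure therefore implies
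$$\xi_n<-z_{1-\alpha}\max(\omega,\epsilon)+o_P(1).$$
Along every sequence, the upper limit of the probability of this event is at most $\alpha$. ∎
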